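# What Auxiliary Variables Buy in Cooperative SGD: A Tight Trade-off between Communication, Memory and Extrapolation

Claude

*Autonomous unpublished manuscript*

## Abstract

Communication-efficient SGD algorithms let machines update local models and mix them occasionally, often with the help of auxiliary variables. The Cooperative SGD framework of Wang and Joshi describes many such algorithms but leaves open which is best. For smooth non-convex objectives, we determine up to absolute constants the best worst-case error over an enlarged version of this design space.

Suppose that each of $m$ machines runs $K$ iterations and stores $p$ model copies, mixed locally by doubly stochastic matrices. Suppose also that network mixing may extrapolate by a factor $\Gamma$. In normalized units, the longest average communication period that preserves linear speedup is

$$\Theta\Big(\min\Big\{\sqrt{K/m},\;\; p+\Gamma^2\sqrt{K/m^3}\Big\}\Big).$$

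Thus memory helps additively and extrapolation helps quadratically. Topology, adaptivity and additional server variables give nothing further. The lower bound holds even if all learning rates, mixing weights and communication times are chosen with full knowledge of the objective and the noise. For convex objectives with additive noise we prove the same law, throughout the range in which the second term of the minimum is active.

## 1. Introduction

Distributed stochastic gradient descent (SGD) is often limited by communication. A standard remedy is to let every machine take several steps on its own model before the models are combined. Wang and Joshi (2018) showed that periodic, elastic and decentralized averaging are instances of one template, Cooperative SGD. Its parameters are a period $\tau$, a mixing matrix $W$, and a number $v$ of auxiliary variables, which hold models but compute no gradients.

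Their analysis preserves the rate $1/\sqrt{mK}$ of fully synchronous SGD for periods up to order $\sqrt{K/m^3}$. They proposed new designs based on auxiliary variables, and left the exploration of the design space to future work. This paper finds the optimum of that space.

**Limitations of Upper Bounds.** Later analyses cover changing topologies (Koloskova et al., 2020) and use the full spectrum of $W$ (Takezawa et al., 2026). Other work lets a server extrapolate beyond the average of the local models (Karimireddy et al., 2020; Wang et al., 2020; Khaled et al., 2025). In particular, Fradin et al. (2025) show that extrapolation by a factor $\sqrt m$ recovers the period $\sqrt{K/m}$ of minibatch SGD. These guarantees cannot tell us whether so much extrapolation is needed, or whether a better arrangement of auxiliary variables could replace it.

**Existing Lower Bounds.** Bounds for general first-order methods (Woodworth et al., 2021; Tyurin and Richtárik, 2024; Tyurin, 2026) are nearly attained by minibatch-type or single-machine methods. They therefore cannot distinguish one model-mixing design from another.

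Algorithm-specific bounds are known for periodic averaging with a constant learning rate on convex objectives (Woodworth et al., 2020; Glasgow et al., 2022). Glasgow et al. point out that theirs does not apply to a server learning rate. Both they and Fradin et al. report knowing of no non-convex counterpart.

**Main Contributions.** An auxiliary variable can store a spare model on a machine, or serve as an anchor from which to extrapolate. We find the value of both uses.

1. We determine the optimal non-convex error for every number of machines, horizon, communication budget, memory size and extrapolation factor (Theorem 1). There are no logarithmic gaps.
2. We deduce the communication needed for linear speedup (Corollary 1). Matching minibatch SGD requires extrapolation of order $\sqrt m$ or memory of order $\sqrt{K/m}$. No combination of much smaller amounts suffices.
3. We prove the corresponding bound for convex objectives with additive noise (Theorem 2). It covers server learning rates and server momentum.
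4. We apply these results to elastic, decentralized, hierarchical and proximal schemes (Section 5).

The lower bounds are the new part. The matching algorithms are simple, and their analysis is standard. Heterogeneous data, compression, local momentum and coordinate-wise preconditioning are outside our scope.

## 2. Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean norm. For a matrix, $\|\cdot\|_1$ is the largest $\ell_1$ norm of a column. Doubly stochastic matrices have nonnegative entries. The goal is to minimize $F:\mathbb R^d\to\mathbb R$ from the starting point $0$, using stochastic gradients $g(x;\xi)$ with i.i.d. samples $\xi$.

**Cooperative SGD.** Let the columns of $X_k$ be $m$ local models and $v$ auxiliary variables. Let $G_k$ contain the stochastic gradients of the local models, and zeros for the auxiliary variables. The algorithm $\mathcal A(\tau,W,v)$ of Wang and Joshi is

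$$X_{k+1}=(X_k-\eta G_k)W_k, \tag{1}$$

where $W_k=W$ if $\tau$ divides $k$, and $W_k=I$ otherwise. They assume that $W$ is symmetric and $W\mathbf 1=\mathbf 1$.

**Periodic, Decentralized and Elastic Averaging.** Periodic averaging SGD (PASGD) uses $v=0$ and $W=\mathbf 1\mathbf 1^\top/m$. Decentralized SGD (Lian et al., 2017) uses a sparse doubly stochastic $W$. Elastic averaging SGD (EASGD; Zhang et al., 2015) uses $v=1$ and

$$W_\alpha=\begin{bmatrix}(1-\alpha)I&\alpha\mathbf 1\\ \alpha\mathbf 1^\top&1-m\alpha\end{bmatrix},\qquad 0<\alpha<\frac2{m+1}.$$

## 3. The Adaptive Cooperative SGD Framework

### 3.1 Key Elements and Update Rule

1. **Variables.** Each machine stores $p\ge1$ vectors: a *working model* and $p-1$ local auxiliary variables. There may also be any finite number of *server variables*. All start at $0$, and together they form the columns of $X_k$.
2. **Local Updates.** In iteration $k=1,\dots,K$, each machine samples one gradient at its working model. It takes a step with its own learning rate $\eta_k^{(i)}\ge0$. These rates form a diagonal matrix $H_k$.
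3. **Local Mixing.** Each machine mixes its own $p$ variables by a doubly stochastic matrix. These blocks, together with the identity on the server variables, form a *local mixing matrix* $P_k$.
4. **Network Mixing.** All variables are then mixed by an arbitrary real matrix $W_k$.

The update rule is

$$X_{k+1}=(X_k-G_kH_k)P_kW_k. \tag{2}$$

The matrices $H_k,P_k,W_k$ may be random. They may depend on $F$ and on all samples, including future ones.

**Definition 1 (Gain).** An algorithm has *gain at most* $\Gamma\ge1$ if, almost surely,

$$\|P'_kW_kP'_{k+1}W_{k+1}\cdots P'_lW_l\|_1\le\Gamma$$

for all $k\le l$ and all local mixing matrices $P'_k,\dots,P'_l$.

The gain measures how far mixing can move beyond the convex hull of the stored models. For $p=1$ the condition is simply $\|W_k\cdots W_l\|_1\le\Gamma$.

### 3.2 Existing Algorithms as Special Cases

**Model averaging has gain 1.** This holds whenever each column of each $W_k$ is a probability vector. It includes periodic, decentralized and hierarchical averaging, client sampling, and adaptive or event-triggered communication. Learning-rate schedules, norm clipping and line searches only affect $H_k$.

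**EASGD has gain at most 5.** The eigenvalues of $W_\alpha$ are $1$, $1-\alpha$ and $1-(m+1)\alpha$. The eigenspaces are the constant vectors, the zero-sum vectors supported on the workers, and the multiples of $(1,\dots,1,-m)$. The three orthogonal projections have $\|\cdot\|_1$ at most $1$, $2$ and $2$. Hence $\|W_\alpha^j\|_1\le5$, even when $1-m\alpha$ is negative.

**Server learning rate and momentum.** Let $\bar x$ be the average working model, and let $z,z^-$ be the current and previous server models. Suppose that all machines restart from $z+\omega(\bar x-z)+\beta(z-z^-)$, where $\omega>0$ and $0\le\beta<1$. Summing a geometric series shows that the gain is at most $1+2(\omega+\beta)/(1-\beta)$.

### 3.3 Communication Efficiency

A machine is *silent* in iteration $k$ if the rows and columns of $W_k$ indexed by its variables are those of the identity. Otherwise it *communicates*. One communication costs one unit, however many vectors or neighbors it involves. Local mixing and mixing among server variables are free.

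We write $\mathcal C(m,K,C,p,\Gamma)$ for the class of algorithms (2) with gain at most $\Gamma$ and at most $C$ communications in expectation, summed over all machines.

**Remark 1.** Double stochasticity of the local blocks is the nonnegative form of the mixing assumption of Wang and Joshi, with symmetry dropped. It cannot be omitted. If local variables may be overwritten for free, then a working model, an anchor and a running average already implement minibatch SGD.

## 4. Unified Complexity Analysis

### 4.1 Assumptions

Fix $L,\Delta,\sigma>0$.

1. (Smoothness) $\|\nabla F(x)-\nabla F(y)\|\le L\|x-y\|$.
2. (Initial gap) $F(0)-\inf F\le\Delta$.
3. (Unbiased gradients) $\mathbb E\,g(x;\xi)=\nabla F(x)$.
4. (Bounded variance) $\mathbb E\|g(x;\xi)-\nabla F(x)\|^2\le\sigma^2$.

The dimension is unrestricted.

### 4.2 Progress between Two Communications

We first give an informal picture. Consider minimizing $\sqrt{1+\|z-e\|^2}$ from $z=0$, where $e$ is a unit vector. Suppose that each gradient carries noise of length $\sqrt N$ in a new orthogonal direction.

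In $\tau$ small steps a model moves about $\eta\tau$ towards $e$, and about $\eta\sqrt{N\tau}$ sideways. Once the sideways distance exceeds 1, the gradient mostly points along the accumulated noise. A machine therefore advances only about $\sqrt{\tau/N}$ between communications. Extrapolation multiplies this by at most $\Gamma$.

The exception is a single large step from a model that carries little noise. Such a step spoils that model, and doubly stochastic mixing cannot restore it without spoiling others. So there are only about $p$ useful large steps between communications. Lemma 1 in the supplement makes both statements rigorous with one concave potential.

### 4.3 Main Results

Define

$$\mathcal E=\min\Bigg\{L\Delta,\ \underbrace{\frac{L\Delta}{K}+\sqrt{\frac{L\Delta\sigma^2}{mK}}}_{\text{fully synchronous SGD}}+\ \mathcal N\Bigg\}, \tag{3}$$

where the network error is

$$\mathcal N=\min\Bigg\{\sqrt{\frac{L\Delta\sigma^2}{K}},\ \Big(\frac{L^2\Delta^2\sigma^2}{KC}\Big)^{1/3}+\min\bigg\{\sqrt{\frac{L\Delta\sigma^2}{pC}},\ \Big(\frac{L^3\Delta^3\sigma^4}{\Gamma^2K^2C}\Big)^{1/5}\bigg\}\Bigg\}. \tag{4}$$

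For $C=0$ the terms containing $C$ are infinite.

**Theorem 1 (Optimal Error of Cooperative SGD).** *There are absolute constants $c_1,c_2>0$ such that the following hold for all integers $m,K,p\ge1$ and all $C\ge0$, $\Gamma\ge1$.*

*(i) There is an instance satisfying Assumptions 1–4 on which every algorithm in $\mathcal C(m,K,C,p,\Gamma)$ has*

$$\mathbb E\|\nabla F(\hat x)\|^2\ge c_1\mathcal E.$$

*Here the output $\hat x$ may be any point in the linear span of all iterates and sampled gradients.*

*(ii) Some algorithm in this class, with $H_k,P_k,W_k$ fixed in advance, outputs one of its iterates and has $\mathbb E\|\nabla F(\hat x)\|^2\le c_2\mathcal E$ on every instance satisfying Assumptions 1–4.*

The proofs are in the supplement. Part (i) covers the criterion of Wang and Joshi, whose output is the average of all variables at a random iteration.

**Error decomposition.** The first term in (4) is the statistical error of a machine working alone. The cube-root term is the cost of limited communication, and remains when $p$ and $\Gamma$ are arbitrarily large. The inner minimum is the additional cost of mixing locally updated models.

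**Dependence on $p$ and $\Gamma$.** The two resources appear in different terms of a minimum. Using both is therefore never better, by more than a constant factor, than using the better one alone. The number of server variables does not appear.

**Linear speedup.** Let $R_0=\sqrt{L\Delta mK}/\sigma$. Up to a constant, this is the number of exact gradient steps that guarantees the error $\sqrt{L\Delta\sigma^2/(mK)}$.

**Corollary 1.** *For every sufficiently large constant $A$ there is an $m_0$ with the following property. If $m,R_0\ge m_0$ and $K\ge R_0$, then the least budget $C$ that guarantees error at most $A\sqrt{L\Delta\sigma^2/(mK)}$ satisfies*

$$\frac Cm=\Theta_A\Big(R_0+\min\Big\{\frac Kp,\ \frac{mR_0}{\Gamma^2}\Big\}\Big). \tag{5}$$

When $L\Delta=\sigma^2$, the average period $mK/C$ is the expression in the abstract.

**Convex objectives.** In the instance of Theorem 1, the direction of the noise depends on the query point. The next result uses neither this feature nor non-convexity.

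**Theorem 2 (Convex Objectives).** *Consider convex objectives that satisfy Assumptions 1, 3 and 4 and have a minimizer of norm at most $D$. Put $R_0=LD\sqrt{mK}/\sigma$, and let the output $\hat x$ be a column of $X_{K+1}$.*

*(i) Let $A\ge1$ and $R_0\ge40A$. There is an instance, with additive noise independent of $x$, on which an algorithm in $\mathcal C(m,K,C,p,\Gamma)$ can achieve $\mathbb E F(\hat x)-\min F\le A\sigma D/\sqrt{mK}$ only if*

$$C+R_0\ge c_A\,m\min\Big\{\frac Kp,\ \frac{mR_0}{\Gamma^2}\Big\}.$$

*The constant $c_A>0$ depends only on $A$.*

*(ii) If $1\le R_0\le K$, then error $O(\sigma D/\sqrt{mK})$ is attainable with*

$$C/m=O\big(R_0+\min\{K/p,\ mR_0/\Gamma^2\}\big).$$

Hence (5) also holds for convex objectives when $m$ and $R_0$ are large, $p\le K/R_0$ and $\Gamma\le\sqrt m$. We do not claim tightness outside this range, where acceleration can help.

## 5. Consequences for Existing Algorithms

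In this section we assume the hypotheses of Corollary 1 and set $L\Delta=\sigma^2$.

### 5.1 Elastic and Decentralized Averaging vs. PASGD

For bounded $p$ and $\Gamma$, linear speedup needs $\Omega(\min\{K,m^{3/2}\sqrt K\})$ communications per machine. PASGD attains this. So the period $\sqrt{K/m^3}$ of Wang and Joshi cannot be improved by any choice of elasticity, nonnegative mixing weights, server variables or adaptive schedule. Matrices with negative entries can help only through their gain.

### 5.2 Server Learning Rates and Momentum

Let $p=1$ and $K\ge m^3$. For $\Gamma\le\sqrt m$, gain $\Gamma$ saves a factor $\Theta(\Gamma^2)$ in communication. A server with learning rate $\omega\ge1$ and momentum $\beta$ can therefore match minibatch SGD only if $\omega/(1-\beta)=\Omega(\sqrt m)$. In particular, the factor $\sqrt m$ used by Fradin et al. (2025) is necessary.

### 5.3 Hierarchical Averaging

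Split the workers into $m/b\ge m_0$ groups, each with $b$ workers and one auxiliary variable. Allow free doubly stochastic mixing inside each group, and convex combinations between groups.

A group can be simulated by one machine with $p=b+1$ that runs $bK$ iterations, swapping the $b$ models into its working position in turn. This leaves $R_0$ unchanged. By Corollary 1, linear speedup needs

$$\Omega\big(\min\{K,\ (m/b)R_0\}\big)$$

external communications per group. Synchronous SGD inside the groups and PASGD between them attains this bound, since it is PASGD on $m/b$ machines with variance $\sigma^2/b$. Thus the simplest structure is optimal.

### 5.4 Pulling towards a Cached Anchor

Proximal methods such as FedProx (Li et al., 2020) pull the working model towards a stored server model at every step. Section 3.3 would charge for each pull, but the lower bound does not need this charge. For $p=1$, say that machine $i$ *uploads* in iteration $k$ if $(W_k)_{ij}\ne0$ for some $j\ne i$.

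**Proposition 1 (Free Downloads).** *For $p=1$, Theorem 1(i) remains true if $C$ counts only uploads and the learning rates may have either sign.*

## 6. Designing Optimal Cooperative SGD Algorithms

Both algorithms below use $s\le m$ machines for $R$ rounds of $\tau$ iterations, so they make $sR$ communications. Round $r$ starts with all variables of these machines equal to a server variable $z_r$, where $z_0=0$. Each communication can be implemented by sending one vector and receiving one vector. Fix a step parameter $\gamma>0$.

### 6.1 Extrapolated Averaging

Let $\omega=(\Gamma+1)/2$. Each machine takes $\tau$ local steps with $\eta=\gamma/(\omega\tau)$. The server then sets

$$z_{r+1}=z_r+\omega(\bar x-z_r).$$

This is the two-step-size method analyzed by Karimireddy et al. (2020), Khaled et al. (2025) and Fradin et al. (2025). For $\Gamma=1$ it is PASGD.

### 6.2 Rotating Copies

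Let $\tau\le p$ and $\eta=\gamma p/\tau$. Between consecutive steps, a machine swaps its working model with an unused copy of $z_r$. At the end of the round, $z_{r+1}$ is the average of all $sp$ copies. This implements minibatch SGD using only swaps and averaging.

In both algorithms, $z_r-z_{r+1}$ equals $\gamma$ times the mean of the $s\tau$ gradients sampled in the round.

**Proposition 2.** *Let $\gamma\le1/(8L)$. Put $\nu=\gamma^2\sigma^2(\tau-1)/(\omega\tau)^2$ for extrapolated averaging, and $\nu=0$ for rotating copies. Under Assumptions 1–4,*

$$\frac1R\sum_{r<R}\mathbb E\|\nabla F(z_r)\|^2\le5\Big(\frac{\Delta}{\gamma R}+\frac{\gamma L\sigma^2}{s\tau}+L^2\nu\Big). \tag{6}$$

*In the setting of Theorem 2,*

$$\frac1R\sum_{r<R}\mathbb EF(z_r)-\min F\le3\Big(\frac{D^2}{\gamma R}+\frac{\gamma\sigma^2}{s\tau}+L\nu\Big). \tag{7}$$

## 7. Concluding Remarks

For a given amount of computation, the best worst-case error in the class (2) is determined by three resources: communication, local memory and gain. Simple non-adaptive algorithms attain it, even compared with algorithms that know the objective.

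Our instances are high-dimensional, and the results do not rank algorithms on a particular training problem. It remains open whether Theorem 1 holds for noise that is independent of the query point. It is also open what replaces it when machines keep momentum buffers.

---

# Supplemental Material

## A. Convergence of the Two Algorithms

### A.1 Proof of Proposition 2

The argument is standard; compare Karimireddy et al. (2020). Condition on $z=z_r$ and write $z^+=z_{r+1}$. Let $V$ and $M$ be the averages of $\mathbb E\|x-z\|^2$ and $\mathbb E\|\nabla F(x)\|^2$ over the $s\tau$ query points $x$ of the round. Smoothness gives

$$M\le2\|\nabla F(z)\|^2+2L^2V.$$

For rotating copies, $V=0$. For extrapolated averaging, the noise terms are martingale differences, so the model after $t$ steps satisfies

$$\mathbb E\|x_t-z\|^2\le2\eta^2t\sum_{l<t}\mathbb E\|\nabla F(x_l)\|^2+2\eta^2t\sigma^2.$$

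Averaging over $0\le t<\tau$ and over machines gives $V\le\eta^2\tau^2M+\nu$. Here $\eta\tau L\le1/8$. Thus both algorithms satisfy

$$L^2V\le\tfrac1{31}\|\nabla F(z)\|^2+\tfrac{32}{31}L^2\nu. \tag{8}$$

Separating the mean gradient from the mean noise also gives

$$\mathbb E\|z^+-z\|^2\le4\gamma^2\big(\|\nabla F(z)\|^2+L^2V\big)+\frac{2\gamma^2\sigma^2}{s\tau}. \tag{9}$$

We have $2\langle\nabla F(z),\nabla F(x)\rangle\ge\|\nabla F(z)\|^2-L^2\|x-z\|^2$. Smoothness, (9) and $\gamma L\le1/8$ therefore yield

$$\mathbb EF(z^+)\le F(z)-\frac\gamma4\|\nabla F(z)\|^2+\frac{3\gamma}4L^2V+\frac{L\gamma^2\sigma^2}{s\tau}.$$

Substituting (8) and summing over rounds proves (6).

In the convex case, let $x^*$ be a minimizer of norm at most $D$, and put $f=F(z)-F(x^*)$. Then $\|\nabla F(z)\|^2\le2Lf$. Convexity and smoothness give $\langle\nabla F(x),z-x^*\rangle\ge f-\frac L2\|x-z\|^2$. By (9),

$$\mathbb E\|z^+-x^*\|^2\le\|z-x^*\|^2-\gamma f+\frac32\gamma LV+\frac{2\gamma^2\sigma^2}{s\tau}.$$

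By (8), $LV\le\frac2{31}f+\frac{32}{31}L\nu$. Summing over rounds proves (7). ∎

### A.2 Gain and Tuning

At the end of a round, every participating variable is replaced by the same combination $w$ of the participating variables. The entries of $w$ sum to 1. We have $\|w\|_1=2\omega-1=\Gamma$ for extrapolated averaging, and $\|w\|_1=1$ for rotating copies. For Theorem 2, a second server variable keeps the running average of the $z_r$.

Consider the convex hull of the standard basis vectors and all vectors $P'w$, where $P'$ is a local mixing matrix. Every local mixing matrix and every $W_k$ maps this set into itself. Hence the gain is at most $\|w\|_1\le\Gamma$.

Optimizing $\gamma\le1/(8L)$ in (6) gives the error

$$O\Bigg(\frac{L\Delta}R+\sqrt{\frac{L\Delta\sigma^2}{sR\tau}}+\Big(\frac{L^2\Delta^2\sigma^2}{\Gamma^2R^2\tau}\Big)^{1/3}\Bigg). \tag{10}$$

Doing the same in (7) gives

$$O\Bigg(\frac{LD^2}R+\frac{\sigma D}{\sqrt{sR\tau}}+\Big(\frac{L\sigma^2D^4}{\Gamma^2R^2\tau}\Big)^{1/3}\Bigg). \tag{11}$$

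In both bounds the last term is absent when $\nu=0$, that is, for rotating copies or for $\tau=1$.

## B. Proof Preliminaries

Sections B and C are deterministic. This is why the lower bounds allow arbitrary dependence on the samples.

Fix a window of iterations $k_0\le k<k_1$. Let $K_1=k_1-k_0$, and let $C_1$ be the number of communications in the window. A *query* is a pair $t=(i,k)$ of a machine and an iteration in the window. Its learning rate is $\eta_t$, and $\iota_t$ is the standard basis vector of the working model of machine $i$.

**Definition 2 (Link).** Let $N>0$ and $\kappa\ge1$. Let $e$ and the vectors $\xi_t$ be orthonormal. A *link* consists of two matrix sequences $Z_k,Y_k$ that vanish at $k_0$ and follow (2) with the same $H_k,P_k,W_k$, of gain at most $\Gamma$. At query $t$ their working columns are $z_t$ and $y_t$. Their gradient columns are, respectively,

$$a_tz_t-b_te+\sqrt N\xi_t\qquad\text{and}\qquad\kappa a_ty_t+\sqrt N\xi_t,$$

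where

$$0\le b_t\le a_t\le(1+\kappa\|y_t\|^2)^{-1/2}. \tag{12}$$

The link is *completed* if some column $\hat z$ of $Z_{k_1}$ satisfies $\|\hat z-e\|\le1/2$.

**Backward weights.** Consider a completed link. Let $\lambda_{k_1}$ be the standard basis vector that selects $\hat z$. For $k=k_1-1,\dots,k_0$ define

$$\mu_k=W_k\lambda_{k+1},\qquad \pi_k=P_k\mu_k,\qquad c_t=\eta_t\langle\pi_k,\iota_t\rangle,\qquad \lambda_k=\pi_k-\sum_ta_tc_t\iota_t, \tag{13}$$

where $t$ ranges over the queries of iteration $k$. Substituting in (2) gives

$$Z_{k+1}\lambda_{k+1}=Z_k\lambda_k+\sum_tc_t\big(b_te-\sqrt N\xi_t\big).$$

Consequently,

$$Z_k\lambda_k=\sum_{t\text{ before iteration }k}c_t\big(b_te-\sqrt N\xi_t\big). \tag{14}$$

At $k=k_1$ the left side is $\hat z$. Orthonormality and $\|\hat z-e\|\le1/2$ give

$$Q:=\sum_ta_t|c_t|\ge\sum_tb_tc_t\ge\frac12,\qquad\sum_tc_t^2\le\frac1{4N}, \tag{15}$$

where the sums are now over all queries.

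**Runs.** Cut the queries of each machine after every iteration in which it communicates. Call the pieces *runs*. Within a run, the machine is silent except possibly in the last iteration.

Suppose that a machine does not hold $\hat z$. By (13), its backward weights vanish after its last communication, or throughout the window if it never communicates. Hence at most $C_1+1$ runs contain a nonzero $c_t$.

## C. A Supporting Lemma for Theorems 1 and 2

**Lemma 1 (Cost of One Link).** *Every completed link satisfies*

$$N\le K_1\min\{m,\ C_1+1\}. \tag{16}$$

*If $N\ge4\kappa$, it also satisfies*

$$N\le4pJ+32\,\Gamma K_1\sqrt{J/\kappa}. \tag{17}$$

*Here $J=C_1+1$ if $K_1\le N/(4\kappa)$, and $J=C_1+1+8\kappa mK_1/N$ otherwise.*

For (17) we shorten the runs. If $K_1>N/(4\kappa)$, make a further cut on every machine after every $\lfloor N/(4\kappa)\rfloor\ge N/(8\kappa)$ iterations. In either case, every run $r$ now has length $\tau_r\le N/(4\kappa)$, and at most $J$ runs contain a nonzero $c_t$.

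For a run $r$ of machine $i$ that ends in iteration $l$, define

$$Q_r=\sum_{t\in r}a_t|c_t|,\qquad B_r=\Big(\sum_{t\in r}c_t^2\Big)^{1/2},\qquad\Lambda_r=\|\mu_l^{(i)}\|_1.$$

The superscript $(i)$ denotes restriction to the $p$ variables of machine $i$.

### C.1 Lemmas

**Lemma 2 (Weight of Simultaneous Runs).** *For each iteration $k$, the sum of $\Lambda_r$ over the $m$ runs that contain iteration $k$ is at most $\Gamma(1+Q)$.*

*Proof.* Let $l_i\ge k$ be the last iteration of the run of machine $i$ that contains $k$. For $j\ge k$, obtain $P'_j$ from $P_j$ by replacing block $i$ with the identity whenever $j\le l_i$. Set $\lambda'_{k_1}=\lambda_{k_1}$ and

$$\lambda'_j=P'_jW_j\lambda'_{j+1}-\sum_{t=(i,j):\ j>l_i}a_tc_t\iota_t.$$

We claim that $\lambda'_j$ equals $\mu_{l_i}^{(i)}$ on each machine with $l_i\ge j$, and equals $\lambda_j$ on all other variables. This is true for $j=k_1$.

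Assume the claim for $j+1$. Machines with $l_i>j$ are silent in iteration $j$. So $W_j$ leaves their entries unchanged, and these entries do not affect any others. It follows that $W_j\lambda'_{j+1}$ agrees with $\mu_j$ outside these machines. The remaining operations do nothing on machines with $l_i\ge j$ and agree with (13) elsewhere. This proves the claim.

The sum in the lemma therefore equals $\|\lambda'_k\|_1$. Unrolling the recursion and applying Definition 1 to each term bounds it by $\Gamma(1+\sum_ta_t|c_t|)$. ∎

**Lemma 3 (Progress in One Run).** *Every run satisfies*

$$Q_r\le\sqrt{2p}\,B_r+\frac{2\sqrt{\tau_r(\Lambda_r+Q_r)B_r}}{(\kappa N)^{1/4}}.$$

*Proof.* Number the queries of the run $t=1,\dots,\tau$. Restrict all weight vectors and mixing matrices to the $p$ variables of its machine. Write $\iota$ for the basis vector of the working model, and put $\theta=\sqrt{\tau/(\kappa N)}$. Then $\kappa\theta\le1/2$.

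*Step 1: the noise of the run accumulates.* For each of the machine's $p$ columns $y$ of $Y$ just before query $t$, form the number

$$-\frac1{\sqrt N}\Big\langle y,\ \sum_{t'=1}^\tau\xi_{t'}\Big\rangle.$$

Collect these numbers in $U_t\in\mathbb R^p$, and let $u_t=\langle U_t,\iota\rangle$. We have $U_1=0$, because the noise vectors of the run have not yet been used.

Cauchy–Schwarz gives $|u_t|\le\theta\sqrt\kappa\,\|y_t\|$. By (12), $\kappa a_t|u_t|\le\kappa\theta\le1/2$. The gradient step therefore increases the working entry by

$$d_t=\eta_t(1-\kappa a_tu_t)\ge\eta_t/2.$$

For $t<\tau$ the machine is silent, so

$$U_{t+1}=P_t^\top(U_t+d_t\iota).$$

Define $U_{\tau+1}$ by the same formula. All the vectors $U_t$ are nonnegative. Using (12) again,

$$a_t^2\le\frac{\theta^2}{\theta^2+u_t^2}\le\frac{2\theta^2}{(\theta+u_t)^2}. \tag{18}$$

*Step 2: a concave potential.* Let $\varphi(u)=u/(\theta+u)$. On $[0,\infty)$ it is increasing and concave, with values in $[0,1)$. Put $\delta_t=\varphi(u_t+d_t)-\varphi(u_t)$. The columns of $P_t$ are probability vectors, so Jensen's inequality gives, entry by entry,

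$$\varphi(U_{t+1})\ge P_t^\top\big(\varphi(U_t)+\delta_t\iota\big). \tag{19}$$

The rows of $P_t$ also sum to 1. Summing the entries of (19) and telescoping gives

$$\sum_t\delta_t\le p. \tag{20}$$

We also need a weighted version. Let $\bar\lambda_{\tau+1}$ be the entrywise absolute value of $\mu_l^{(i)}$, and set

$$\bar\pi_t=P_t\bar\lambda_{t+1},\qquad\bar\lambda_t=\bar\pi_t+a_t|c_t|\iota,\qquad w_t=\langle\bar\pi_t,\iota\rangle.$$

Backward induction in (13) shows that $|\pi_t|\le\bar\pi_t$ entrywise. Hence $|c_t|\le\eta_tw_t$.

Take the inner product of (19) with $\bar\lambda_{t+1}\ge0$, and use $\varphi\le1$. This gives

$$\langle\bar\lambda_{t+1},\varphi(U_{t+1})\rangle\ge\langle\bar\lambda_t,\varphi(U_t)\rangle-a_t|c_t|+w_t\delta_t.$$

Telescoping yields

$$\sum_tw_t\delta_t\le\Lambda_r+Q_r. \tag{21}$$

*Step 3: charging progress to the potential.* If $\eta_t>0$, then

$$\frac1{\delta_t}=\frac{(\theta+u_t)^2}{\theta d_t}+\frac{\theta+u_t}{\theta}.$$

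Together with (18) and $d_t\ge\eta_t/2$, this gives $a_t^2\le\delta_t(2+4\theta/\eta_t)$. Multiply by $c_t^2$, use $|c_t|\le\eta_tw_t$, and take square roots:

$$a_t|c_t|\le\sqrt{2\delta_t}\,|c_t|+2\sqrt{\theta w_t\delta_t|c_t|}.$$

This also holds if $\eta_t=0$, since then $c_t=0$.

Sum over $t$ and apply Cauchy–Schwarz. By (20), (21) and $\sum_t|c_t|\le\sqrt\tau B_r$,

$$Q_r\le\sqrt{2p}\,B_r+2\sqrt{\theta\sqrt\tau\,(\Lambda_r+Q_r)B_r}.$$

Finally, $\theta\sqrt\tau=\tau/\sqrt{\kappa N}$. ∎

### C.2 Proof of Lemma 1

At most $n=K_1\min\{m,C_1+1\}$ of the $c_t$ are nonzero. Since $a_t\le1$, (15) gives

$$\frac12\le\sum_t|c_t|\le\sqrt{\frac n{4N}}.$$

This is (16).

For (17), let $B=\sum_rB_r$. By (15), $B\le\sqrt{J/(4N)}$, and so $B/Q\le\sqrt{J/N}$. Summing Lemma 2 over $k$ and using $Q\ge1/2$ gives

$$\sum_r\tau_r(\Lambda_r+Q_r)\le K_1\Gamma(1+Q)+K_1Q\le4\Gamma K_1Q.$$

Now sum Lemma 3 over the runs and apply Cauchy–Schwarz:

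$$Q\le\sqrt{2p}\,B+\frac{4\sqrt{\Gamma K_1QB}}{(\kappa N)^{1/4}}.$$

Dividing by $Q$,

$$1\le\sqrt{\frac{2pJ}N}+4\sqrt{\frac{\Gamma K_1\sqrt{J/\kappa}}N}.$$

Squaring and using $(x+y)^2\le2x^2+2y^2$ proves (17). ∎

## D. Proof of Theorem 1: Optimal Error of Cooperative SGD

We join many links by gates, in the manner of the chains of Carmon et al. (2020). Placing all the noise at the front of a chain is due to Arjevani et al. (2023). Orthogonal noise directions were used against SGD by Drori and Shamir (2020). Non-quadratic components with bounded gradients also appear in Woodworth et al. (2021).

### D.1 The Instance

Let $d_0=2(mK)^2$, and let $e,e_1,\dots,e_{d_0}$ be an orthonormal basis of $\mathbb R^{d_0+1}$. A sample $\xi$ is uniform on $\{\pm e_1,\dots,\pm e_{d_0}\}$. By a union bound, the $mK$ samples are orthonormal with probability at least $3/4$.

Let $\Psi$ be a nonincreasing $C^2$ function that equals 1 on $[0,1/4]$ and 0 on $[1/2,\infty)$, with $|\Psi'|\le8$ and $|\Psi''|\le96$. For example, on $[1/4,1/2]$ take $\Psi(r)=1-10x^3+15x^4-6x^5$ with $x=4r-1$. On $\mathbb R^{d_0+1}$ define

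$$\phi(z)=\sqrt{1+\|z\|^2},\qquad h(z)=1+\phi(z)-\phi(z-e),\qquad\psi(z)=\Psi(\|z-e\|).$$

For $x=(x_1,\dots,x_{T+1})$ with blocks in $\mathbb R^{d_0+1}$, put $x_0=e$ and

$$\bar F(x)=\sum_{j=1}^{T+1}\big[\phi(x_j)-\psi(x_{j-1})h(x_j)\big].$$

Its block gradients are

$$\nabla_j\bar F=\big(1-\psi(x_{j-1})\big)\frac{x_j}{\phi(x_j)}+\psi(x_{j-1})\frac{x_j-e}{\phi(x_j-e)}-h(x_{j+1})\nabla\psi(x_j), \tag{22}$$

where the last term is absent for $j=T+1$.

The oracle $\bar g(x;\xi)$ returns $\nabla\bar F(x)$ with $\sqrt N\xi$ added to its last nonzero block. If the gradient vanishes, the noise is added to block 1. The oracle is unbiased and has variance $N$.

**Lemma 4.** *The function $\bar F$ is $\ell$-smooth with $\ell=209$, and $\bar F(0)-\inf\bar F\le T+1$. If $x_{T+1}=0$, then $\|\nabla\bar F(x)\|^2\ge1/17$.*

*Proof.* We have $\|\nabla\phi\|\le1$ and $0\preceq\nabla^2\phi\preceq I$. Thus $0\le h\le2$ and $\|\nabla h\|\le1$. Also $\|\nabla\psi\|\le8$ and $\|\nabla^2\psi\|_{\rm op}\le96$.

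The $j$-th summand of $\bar F$ equals

$$\big(1-\psi(x_{j-1})\big)\phi(x_j)+\psi(x_{j-1})\big(\phi(x_j-e)-1\big).$$

It is nonnegative, and it is at most 1 at $x=0$. This gives the gap bound.

In $\nabla^2\bar F$, the terms containing $\nabla^2\phi$ contribute at most 1 to the operator norm. The mixed terms contribute at most $2\cdot8$, and the terms $h\nabla^2\psi$ at most $2\cdot96$. The total is 209.

If $x_{T+1}=0$, let $j$ be the first index with $\|x_j-e\|>1/4$. Then $\psi(x_{j-1})=1$. Since $h\ge0$ and $\Psi'\le0$, both remaining terms of (22) are nonnegative multiples of $x_j-e$. Hence

$$\|\nabla_j\bar F\|\ge\frac{\|x_j-e\|}{\phi(x_j-e)}\ge\frac1{\sqrt{17}}.\qquad∎$$

### D.2 Decomposition into Links

Fix an execution on $\bar F$ in which the samples are orthonormal. Put $k_0=1$. For $j\ge1$, let $k_j$ be the first $k$ at which some column $x$ of $X_k$ has $\|x_j-e\|<1/2$. Put $k_j=\infty$ if there is no such $k$.

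Before iteration $k_j$, every query point has $\psi(x_j)=0$ and $\nabla\psi(x_j)=0$. If its blocks beyond $j$ vanish, then by (22) so do those of its gradient. The oracle then puts no noise in these blocks.

By induction, all blocks beyond $j$ vanish in $X_k$ for $k\le k_j$, and in $G_k$ for $k<k_j$. In particular, $k_{j+1}>k_j$ whenever $k_{j+1}$ is finite.

Suppose that $k_j$ is finite, and consider the window $k_{j-1}\le k<k_j$. Let $Z_k$ be block $j$ of $X_k$, and let $Y_k$ be its projection orthogonal to $e$. Both vanish at $k_{j-1}$. There are two kinds of query.

- If $\nabla_j\bar F=0$, then block $j$ receives no noise. For this block we may set $\eta_t=a_t=b_t=0$.
- Otherwise block $j$ receives the noise. By (22), its stochastic gradient is $a_tz_t-b_te+\sqrt N\xi_t$, where

$$b_t=\frac{\psi(x_{j-1})}{\phi(z_t-e)},\qquad a_t=b_t+\frac{1-\psi(x_{j-1})}{\phi(z_t)}.$$

Both denominators are at least $\sqrt{1+\|y_t\|^2}$, so (12) holds with $\kappa=1$. The window is therefore a completed link.

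### D.3 The Lower Bound

Let $\epsilon=c\,\mathcal E$, where $c\le1/(4\ell)$ is an absolute constant chosen below. Put

$$T=\Big\lfloor\frac{L\Delta}{\ell\epsilon}\Big\rfloor-1\ge\frac{L\Delta}{2\ell\epsilon},\qquad N=\frac{\sigma^2}\epsilon,$$

and define

$$F(x)=\frac{\ell\epsilon}L\,\bar F\Big(\frac{Lx}{\ell\sqrt\epsilon}\Big),\qquad g(x;\xi)=\sqrt\epsilon\;\bar g\Big(\frac{Lx}{\ell\sqrt\epsilon};\xi\Big).$$

By Lemma 4, Assumptions 1–4 hold. After rescaling the iterates and learning rates, an execution on $F$ is an execution on $\bar F$.

By Markov's inequality, with probability at least $1/2$ the samples are orthonormal and there are at most $4C$ communications. We show that $k_T>K$ on this event.

Suppose instead that $k_T\le K$. Then there are $T$ completed links in disjoint windows, so $T\le K$. Fewer than half of the windows are longer than $2K/T$, and fewer than half contain more than $8C/T$ communications. So some window has $K_1\le2K/T$ and $C_1+1\le\bar J:=1+8C/T$. For this window, Lemma 1 gives

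$$N\le\frac{2mK}T,\qquad N\le\frac{2\bar JK}T,\qquad N\le4p\bar J+\frac{64\,\Gamma K\sqrt{\bar J}}T. \tag{23}$$

The last inequality follows from (17) if $K_1\le N/4$. Otherwise it follows from $N<8K/T$.

If $C\le T$, then $\bar J\le9$, and so $TN\le18K$. If $C>T$, then $\bar J\le9C/T$, and (23) gives

$$T^2N\le18KC,\qquad\text{and either}\quad TN\le72\,pC\quad\text{or}\quad T^3N^2\le384^2\,\Gamma^2K^2C.$$

Now substitute $T\ge L\Delta/(2\ell\epsilon)$ and $N=\sigma^2/\epsilon$. Up to absolute constants:

- the inequality $T\le K$ says that $\epsilon$ is at least $L\Delta/K$;
- the inequality $TN\le2mK$ says that $\epsilon$ is at least $\sqrt{L\Delta\sigma^2/(mK)}$;
- the case $C\le T$ says that $\epsilon$ is at least the first argument of the outer minimum in (4);
- the case $C>T$ says that $\epsilon$ is at least its second argument.

Hence $\epsilon\ge c'\mathcal E$ for an absolute constant $c'>0$ that does not depend on $c$. Choosing $c<c'$ gives a contradiction.

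So, with probability at least $1/2$, block $T+1$ vanishes in every iterate and every sampled gradient. It then vanishes in $\hat x$. Lemma 4 gives $\mathbb E\|\nabla F(\hat x)\|^2\ge\epsilon/34$, which proves part (i).

### D.4 The Upper Bound

The origin satisfies $\|\nabla F(0)\|^2\le2L\Delta$. SGD on one machine needs no communication. By (10) with $s=\tau=\omega=1$, its error is $O(L\Delta/K+\sqrt{L\Delta\sigma^2/K})$.

We may therefore assume that the minimum in (3) and the outer minimum in (4) are both attained by their second arguments. Put

$$T=\frac{L\Delta}{\mathcal E},\qquad S=\frac{L\Delta\sigma^2}{K\mathcal E^2}.$$

Since $\mathcal E$ is at least each of its summands,

$$1\le T\le K,\qquad S\le m,\qquad C\ge TS,\qquad C\ge\min\{SK/p,\ TS^2/\Gamma^2\}.$$

If $S\le1$, one machine already has error $O(\mathcal E)$. Otherwise take $s=\lfloor S\rfloor$ and $R=\min\{K,\lfloor C/s\rfloor\}$. Then $sR\le C$ and

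$$R\ge\min\{K,\ C/(2S)\}\ge T/2.$$

Whenever $R\tau\ge K/2$, the first two terms of (10) are $O(\mathcal E)$.

- If $C\ge SK/p$, use rotating copies with $\tau=\min\{p,\lfloor K/R\rfloor\}$. Here $R\ge K/(2p)$, so $R\tau\ge K/2$. The third term of (10) is absent.
- If $C\ge TS^2/\Gamma^2$, use extrapolated averaging with $\tau=\lfloor K/R\rfloor$. If $R=K$, the third term is absent. Otherwise $R\ge TS/(2\Gamma^2)$, and the third term is $O\big(\mathcal E\,(TS/(\Gamma^2R))^{1/3}\big)=O(\mathcal E)$.

The output is a uniformly random $z_r$ with $r<R$. This proves part (ii). ∎

## E. Proof of Corollary 1 (Linear Speedup)

Let $\epsilon_0=\sqrt{L\Delta\sigma^2/(mK)}$, so that $L\Delta=R_0\epsilon_0$. Then

$$\frac{\mathcal E}{\epsilon_0}=\min\Big\{R_0,\ \frac{R_0}K+1+\frac{\mathcal N}{\epsilon_0}\Big\},$$

$$\frac{\mathcal N}{\epsilon_0}=\min\Bigg\{\sqrt m,\ \Big(\frac{mR_0}C\Big)^{1/3}+\min\bigg\{\Big(\frac{mK}{pC}\Big)^{1/2},\ \Big(\frac{m^2R_0}{\Gamma^2C}\Big)^{1/5}\bigg\}\Bigg\}.$$

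If $C/m\ge R_0+\min\{K/p,\ mR_0/\Gamma^2\}$, then $\mathcal E\le4\epsilon_0$. This budget therefore suffices for every $A\ge4c_2$.

Conversely, error $A\epsilon_0$ requires $\mathcal E/\epsilon_0\le A/c_1$. Choose $m_0$ so that $R_0$ and $\sqrt m$ both exceed $A/c_1$. Then the cube root and the inner minimum must each be at most $A/c_1$. This is the lower bound in (5). ∎

## F. Proof of Theorem 2: Convex Objectives

**Lower bound.** Put

$$q=3200A^2,\qquad N=\frac{mK}q,\qquad\kappa=\frac{R_0}{40A}\ge1.$$

With $e$ and $\xi$ as in Section D.1, define on pairs $(z,y)$ of vectors in $\mathbb R^{d_0+1}$

$$\bar F(z,y)=\sqrt{1+\|z-e\|^2+\kappa\|y\|^2},\qquad\bar g=\nabla\bar F+\sqrt N(\xi,\xi).$$

This function is convex and $\kappa$-smooth. Its minimum value 1 is attained at $(e,0)$.

Let $\rho=\sigma/\sqrt{2N}=40A\sigma/\sqrt{mK}$. Set $F(x)=\rho D\,\bar F(x/D)$ and $g(x;\xi)=\rho\,\bar g(x/D;\xi)$. The smoothness constant is $\rho\kappa/D=L$, the variance is $\sigma^2$, and the minimizer has norm $D$.

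The assumed error bound says that $\mathbb E\bar F(\hat x/D)-1\le1/40$. Each of the following events therefore has probability at least $3/4$:

- $\bar F(\hat x/D)\le11/10$;
- there are at most $4C$ communications;
- the samples are orthonormal.

Fix an outcome in all three events. The $z$-part of $\hat x/D$ is then within $\sqrt{0.21}<1/2$ of $e$. So the rescaled execution is a completed link, with $K_1=K$ and with $a_t=b_t=1/\bar F$ evaluated at the query point.

If $N<4\kappa$, then $R_0\ge mK/(4q)$, and the claim holds. Otherwise (17) applies with some $J\le4C+1+8q\kappa$. One of its two terms is at least $N/2$, so

$$4C+1+8q\kappa\ge\min\Big\{\frac{mK}{8qp},\ \frac{\kappa m^2}{(64q\Gamma)^2}\Big\}.$$

Since $1\le\kappa=R_0/(40A)$, this proves part (i).

**Upper bound.** Take $s=m$ and $\tau=\lfloor K/R\rfloor$, using whichever of the following has fewer rounds:

- rotating copies with $R=\min\{K,\lceil R_0+K/p\rceil\}$, for which $\tau\le p$;
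- extrapolated averaging with $R=\min\{K,\lceil R_0+mR_0/\Gamma^2\rceil\}$.

In units of $\sigma D/\sqrt{mK}$, the three terms of (11) are of order $R_0/R$, $1$ and $(mR_0/(\Gamma^2R))^{1/3}$. Each is either $O(1)$ or absent. By convexity, the same bound holds for the running average of the $z_r$ stored at the server. ∎

## G. Proof of Proposition 1: Free Downloads

Section D.2 uses neither the signs of the learning rates nor the definition of a communication. It therefore suffices to prove (16) and (17) for $\kappa=p=1$, where $C_1$ now counts uploads and $J=C_1+1$.

Cut the runs after uploads only. Equations (13)–(15) are unchanged. When machine $i$ does not upload, $(\mu_k)_i=(W_k)_{ii}(\lambda_{k+1})_i$. So again at most $J$ runs contain a nonzero $c_t$. As before, this gives (16) and $B/Q\le\sqrt{J/N}$.

For a query $t=(i,k)$, let $n_t\ge0$ be defined by $n_t^2=\sum c_{t'}^2$, summed over the earlier queries $t'$ of the same run. The noise vector of such a query has not been uploaded, so it occurs only in column $i$ of $Z_k$. Taking the inner product of (14) with $\xi_{t'}$ gives

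$$(\lambda_k)_i\langle z_t,\xi_{t'}\rangle=-\sqrt N\,c_{t'}.$$

Hence $\sqrt N\,n_t\le|(\lambda_k)_i|\,\|y_t\|$, where $y_t$ is the projection of $z_t$ orthogonal to $e$. By (12), $2a_t^2\|y_t\|\le1$. Therefore

$$2a_t^2n_t\le\frac{|(\lambda_k)_i|}{\sqrt N}.$$

Let $\delta_t=\sqrt{n_t^2+c_t^2}-n_t$. Then $\sum_t\delta_t=B$ and $c_t^2=\delta_t(\delta_t+2n_t)$. By Cauchy–Schwarz,

$$Q^2\le B\sum_ta_t^2(\delta_t+2n_t)\le B^2+\frac B{\sqrt N}\sum_{k=k_0}^{k_1-1}\|\lambda_k\|_1.$$

Unrolling (13) gives $\|\lambda_k\|_1\le\Gamma(1+Q)\le3\Gamma Q$. Dividing by $Q^2$ and using $B/Q\le\sqrt{J/N}$ yields

$$N\le J+3\Gamma K_1\sqrt J.$$

This implies (17), and Section D.3 applies unchanged. ∎
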